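# Higher-Order Convexity and the Explicit Solution of the Bivariate Bounding Problem with Given Marginals and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation of a function of two finitely supported random variables is minimized, given the two marginals and the covariance. We show that the nonnegativity of the probabilities can be dropped, keeping only the monotonicity of the distribution function and the Fréchet bounds, for all marginals and covariances if and only if the $(1,2)$-order and $(2,1)$-order divided differences of the function are nonnegative. Under this condition an optimal distribution and the sharp bound are given by min–max formulas. On an $m\times n$ support the bound then has $O(mn\min(m,n))$ linear pieces as a function of the covariance, and this order is attained. The solution extends to arbitrary marginals with bounded supports, for functions whose mixed derivative is bounded and nondecreasing in each variable.

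**Keywords:** Distributions with given marginals, transportation problem, higher-order convexity, Fréchet bounds, isotonic regression.

## 1 Introduction

The subject of this paper is the transportation problem with one covariance constraint:

$$
\begin{array}{ll}
\min & \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{subject to} & \sum_{j}x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x_{ij}\ge0\quad\text{for all } i,j,\\
& \sum_{i}\sum_j y_iz_jx_{ij}=\kappa .
\end{array}\tag{1}
$$

Here $m,n\ge2$, $y_1<\dots<y_m$, $z_1<\dots<z_n$, $c_{ij}=g(y_i,z_j)$, and $\{a_i\}$, $\{b_j\}$ are probability distributions.

Without the last constraint, the northwest corner rule solves the problem for every Monge array (Hoffman 1963). Hou and Prékopa (2005) studied problem (1) when the $(1,2)$-order and $(2,1)$-order divided differences of $g$ have constant signs. For each sign pattern they found a dual feasible basis. It gives a bound that is usually not sharp, and they reach the optimum by the dual method. This leaves a natural question: *do these two sign conditions determine an optimal solution explicitly, for all marginals and covariances, as the Monge property does in Hoffman's theorem?* We show that they do.

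The closest earlier work is in the economics of matching. Anderson and Smith (2024) proved that, if the mixed differences of the payoff are monotone or single crossing in the two variables, then raising them raises the optimal joint distribution function. They do not determine the optimal distribution. They also point out that standard lattice methods do not apply, because distribution functions with given marginals do not form a lattice. Exact solutions are known for certain costs $f(y+z)$ with inflection points, when the marginals are uniform (Uckelmann 1997) or equal (Plakhov 2004). Concave functions of $|y-z|$ form a different tractable class, in which the problem splits along the levels of the difference of the two marginal distribution functions (see McCann 1999, Boerma et al. 2023).

We have three main results. First, the conditions of Hou and Prékopa are exactly those under which the distribution functions may be replaced by a much larger set, which is a lattice. Secondly, under these conditions the problem splits into independent isotonic regressions, one for each probability level, and this gives formulas for the solution. Thirdly, we determine, up to a constant factor, the largest possible number of linear pieces of the sharp bound. The monotone dependence of the solution on the covariance and on the cost, which is essentially due to Anderson and Smith, follows as a by-product.

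The rest of Section 1 collects known facts. Sections 2, 3 and 4 contain the three main results. Section 5 treats general marginals and stability, and Section 6 gives two examples.

### 1.1 Distribution Arrays and Fréchet Bounds

For $0\le i\le m$, $0\le j\le n$ let $F_i=\sum_{r\le i}a_r$, $G_j=\sum_{s\le j}b_s$ and

$$W(i,j)=\max(F_i+G_j-1,\,0),\qquad M(i,j)=\min(F_i,G_j).$$

If $x\ge0$ has the given marginals, then $H(i,j)=\sum_{r\le i,\,s\le j}x_{rs}$ is called a *distribution array*. The Fréchet bounds $W$ and $M$ are distribution arrays, and every distribution array lies between them. They coincide outside
$$Q=\{1,\dots,m-1\}\times\{1,\dots,n-1\}.$$
For $(i,j)\in Q$ put $\alpha_i=y_{i+1}-y_i$, $\beta_j=z_{j+1}-z_j$ and

$$w(i,j)=\alpha_i\beta_j,\qquad D(i,j)=\frac{c_{i+1,j+1}-c_{i+1,j}-c_{i,j+1}+c_{ij}}{\alpha_i\beta_j}.$$

Summation by parts gives the Hoeffding identities (see Cambanis et al. 1976)

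$$\sum c_{ij}x_{ij}=c_W+\sum_Q wD(H-W),\qquad \sum y_iz_jx_{ij}=\kappa_W+\sum_Q w(H-W),$$

where $c_W$ and $\kappa_W$ are the values for $H=W$. Put $t=\kappa-\kappa_W$ and $T=\sum_Qw(M-W)$. Problem (1) is feasible exactly when $0\le t\le T$. Its optimum value is $c_W+V(t)$, where

$$V(t)=\min\Big\{\sum_Q wD(H-W):\ H\text{ a distribution array},\ \sum_Qw(H-W)=t\Big\}.\tag{2}$$

### 1.2 Higher-Order Convexity

The $(1,2)$-order divided difference of $g$ on consecutive points is $(D(i,j+1)-D(i,j))/(z_{j+2}-z_j)$. All other $(1,2)$-order differences are nonnegative combinations of these, and the same holds for order $(2,1)$. Hence $g$ is $(1,2)$-order and $(2,1)$-order convex if and only if

$$D\text{ is nondecreasing in each of its two variables.}\tag{C}$$

Replacing $y$ by $-y$ changes the sign of the $(1,2)$-order differences and preserves that of the $(2,1)$-order ones. Replacing $z$ by $-z$ does the opposite. Replacing $g$ by $-g$ turns maximization into minimization. So every case in Table 3.1 of Hou and Prékopa (2005), for the lower as well as the upper bound, reduces to problem (1) under (C).

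### 1.3 Isotonic Regression

Order the cells componentwise and let $\Omega\subseteq Q$. A set $U\subseteq\Omega$ is an *upper set* of $\Omega$ if $p\in U$, $q\in\Omega$ and $q\ge p$ imply $q\in U$. The complements of upper sets are the *lower sets*. Write

$$\varphi_\lambda(S)=\sum_Sw(D-\lambda),\qquad \operatorname{Av}(S)=\sum_SwD\Big/\sum_Sw .$$

The weighted least squares fit of a *nonincreasing* function to $D$ on $\Omega$ is

$$\theta(p)=\min_{U\ni p}\ \max_{L\ni p}\ \operatorname{Av}(U\cap L),\tag{3}$$

where $U$ and $L$ run through the upper and lower sets of $\Omega$ (Barlow et al. 1972). We take (3) as the definition and need only the following classical property.

**Theorem 1.1.** *The sets $\{\theta<\lambda\}$ and $\{\theta\le\lambda\}$ are the smallest and the largest upper sets of $\Omega$ minimizing $\varphi_\lambda$. In particular, $\theta$ is nonincreasing, and $\operatorname{Av}\{\theta=\lambda\}=\lambda$ for each value $\lambda$ of $\theta$.*

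*Proof.* Since $\varphi_\lambda$ is additive, the minimizers are closed under union and intersection. Let $U^-$ be the smallest one. If $p\in U^-$ and $L\ni p$, then $U^-\setminus L$ is a smaller upper set. Thus $\varphi_\lambda(U^-\cap L)<0$, and so $\theta(p)<\lambda$.

If $p\notin U^-$, take $L=\Omega\setminus U^-$. For every $U\ni p$ we have $\varphi_\lambda(U\cap L)=\varphi_\lambda(U\cup U^-)-\varphi_\lambda(U^-)\ge0$, and so $\theta(p)\ge\lambda$. For the largest minimizer, interchange the strict and weak inequalities. □

## 2 Higher-Order Convexity and Monotone Arrays

We call $H$ a *monotone array* if it is nondecreasing in each variable and $W\le H\le M$. For uniform marginals these are discrete versions of the semicopulas above $W$ (Durante and Sempi 2005). The numbers

$$x_{i+1,j+1}=H(i+1,j+1)-H(i+1,j)-H(i,j+1)+H(i,j)\tag{4}$$

obtained from a monotone array have the right marginals, but they may be negative.

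For real $\lambda$ let
$$\Lambda_\lambda(H)=\sum_Qw(D-\lambda)(H-W).$$
The monotone arrays form a compact convex set, closed under entrywise maximum $\vee$ and minimum $\wedge$. We also have $\Lambda_\lambda(H\vee K)+\Lambda_\lambda(H\wedge K)=\Lambda_\lambda(H)+\Lambda_\lambda(K)$. Therefore, among the monotone arrays minimizing $\Lambda_\lambda$, there is a smallest one, $H^-_\lambda$, and a largest one, $H^+_\lambda$.

**Lemma 2.1.** *Assume (C), and let $H$ be $H_\lambda^-$ or $H_\lambda^+$. Suppose that $0\le i<m$, $0\le j<n$ and*
$$H(i,j)<H(i+1,j),\qquad H(i,j)<H(i,j+1).\tag{5}$$
*Then $H=W$ at both $(i+1,j)$ and $(i,j+1)$.*

*Proof.* By symmetry it is enough to treat $(i,j+1)$. Inequalities (5) force $i,j\ge1$. Suppose that $H(i,j+1)>W(i,j+1)$, so that $(i,j+1)\in Q$. The set
$$I=\{r\le i:\ H(r,j+1)=H(i,j+1)\}$$
is an interval $\{r_0,\dots,i\}$ with $r_0\ge1$. For $r\in I$ we have $H(r,j)\le H(i,j)$, and so (5) gives

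$$H(r,j)<H(r,j+1)\le F_r,\qquad H(r,j)<H(i+1,j)\le G_j.\tag{6}$$

For small $\varepsilon>0$, each of the following two changes produces a monotone array.

(a) *Subtract $\varepsilon$ on $I\times\{j+1\}$.* Monotonicity is preserved by the first inequality in (6) and by $H(r_0-1,j+1)<H(r_0,j+1)$. The lower bound is preserved because $W(r,j+1)\le W(i,j+1)<H(r,j+1)$ for $r\in I$.

(b) *Add $\varepsilon$ on $I\times\{j\}$.* Both monotonicity and the upper bound $\min(F_r,G_j)$ are preserved by (6).

Let $S_k=\sum_{r\in I}\alpha_r(D(r,k)-\lambda)$. The two changes add $-\varepsilon\beta_{j+1}S_{j+1}$ and $\varepsilon\beta_jS_j$ to $\Lambda_\lambda$, respectively. Hence
$$S_{j+1}\le0\le S_j.$$
If $H$ is the smallest minimizer, the first inequality is strict. If it is the largest, the second is strict. In both cases $S_{j+1}<S_j$, which contradicts (C). □

**Theorem 2.1.** *Under (C), the arrays $H^-_\lambda$ and $H^+_\lambda$ are distribution arrays for every $\lambda$.*

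*Proof.* We have to show that (4) is nonnegative. If $H(i,j)$ equals $H(i+1,j)$ or $H(i,j+1)$, this follows from monotonicity. Otherwise Lemma 2.1 applies. The two subtracted entries in (4) then equal those of $W$, and the other two are at least those of $W$. So (4) is at least the corresponding expression for $W$, which is nonnegative. □

**Theorem 2.2.** *For given $\{y_i\}$, $\{z_j\}$ and $\{c_{ij}\}$, the following assertions are equivalent.*

(i) *The $(1,2)$-order and $(2,1)$-order divided differences of $g$ are nonnegative.*

(ii) *For all marginals and all $t\in[0,T]$, the minimum in (2) is unchanged if $H$ ranges over all monotone arrays.*

*The equivalence also holds if (ii) is required only for positive marginals.*

*Proof.* Assume (i), and let $H$ be optimal in the enlarged problem. By linear programming duality, $H$ minimizes some $\Lambda_\lambda$ over all monotone arrays. Thus $H^-_\lambda\le H\le H^+_\lambda$, and some convex combination $K$ of $H^-_\lambda$ and $H^+_\lambda$ satisfies $\sum w(K-W)=t$. Since $\Lambda_\lambda(K)=\Lambda_\lambda(H)$, it has the same objective value as $H$. It is a distribution array by Theorem 2.1.

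Now suppose that (i) fails. By symmetry we may assume that $D(i,j)>\lambda>D(i,j+1)$ for some $i,j,\lambda$. For any marginals, define a monotone array $K$ by $K(r,s)=W(r,s)$ for $s\le j$ and $K(r,s)=M(r,s)$ for $s>j$.

First take $a_i=a_{i+1}=b_j=b_{j+2}=1/2$. Then $W=M$ except at $(i,j)$ and $(i,j+1)$, where $W=0$ and $M=1/2$. So $K$ is the unique minimizer of $\Lambda_\lambda$. It is not a distribution array, because $b_{j+1}=0$ while $K(i,j)\ne K(i,j+1)$. Therefore
$$\Lambda_\lambda(K)<\Lambda_\lambda(H)\quad\text{for every distribution array }H.$$
This remains true for positive marginals sufficiently close to these. Otherwise a convergent subsequence of counterexamples would give a counterexample for the limiting marginals. Hence (ii) fails at $t=\sum w(K-W)$. □

## 3 The Optimal Distribution and the Sharp Bound

For a probability level $0<h\le1$ let
$$\Omega_h=\{p\in Q:\ W(p)<h\le M(p)\},$$
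and let $\theta_h$ be the function (3) on $\Omega_h$. The marginals enter $\theta_h$ only through the shape of $\Omega_h$. The next proof uses the standard splitting of an order-constrained problem into its level sets (see, e.g., Hochbaum and Queyranne 2003).

**Theorem 3.1.** *For $p\in\Omega_h$ we have*
$$H^-_\lambda(p)\ge h\iff\theta_h(p)<\lambda,\qquad H^+_\lambda(p)\ge h\iff\theta_h(p)\le\lambda .$$

*Proof.* Call an upper set $U$ of $Q$ *$h$-admissible* if $\{W\ge h\}\subseteq U\subseteq\{M\ge h\}$. These are precisely the unions of $\{W\ge h\}$ with the upper sets of $\Omega_h$. By Theorem 1.1, the smallest $h$-admissible minimizer of $\varphi_\lambda$ is
$$U_h=\{W\ge h\}\cup\{\theta_h<\lambda\}.$$

If $h<h'$, then $U_h\cup U_{h'}$ is $h$-admissible and $U_h\cap U_{h'}$ is $h'$-admissible. Their $\varphi_\lambda$ values have the same sum as those of $U_h$ and $U_{h'}$, so both are minimizers. It follows that $U_{h'}\subseteq U_h$.

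The set $U_h$ is constant on each interval $(h_1,h_2]$ between consecutive values taken by $W$ or $M$. So there is a monotone array $K$ with $\{K\ge h\}=U_h$ for all $h$.

For any monotone array $H$, the set $\{H\ge h\}$ is $h$-admissible, and
$$\sum_Qw(D-\lambda)H=\int_0^1\varphi_\lambda(\{H\ge h\})\,dh.\tag{7}$$
Hence $K$ minimizes $\Lambda_\lambda$, and every minimizer $H$ has $\{H\ge h\}\supseteq U_h$ for almost all $h$. Thus $K=H^-_\lambda$. The same argument with largest minimizers gives $H^+_\lambda$. □

Regard $\theta=\theta_h(p)$ as a function on $\{(p,h):p\in\Omega_h\}$. Give this set the measure $\mu=w(p)\,dh$, which has total mass $T$. Let $\theta^\uparrow$ be the nondecreasing rearrangement of $\theta$ on $[0,T]$.

**Theorem 3.2.** *Assume (C) and let $0\le t\le T$. Choose $\lambda$ and $\omega\in[0,1]$ with $t=\mu(\theta<\lambda)+\omega\,\mu(\theta=\lambda)$. Then*

$$H_t(p)=W(p)+\int_{W(p)}^{M(p)}\Big(\mathbf 1[\theta_h(p)<\lambda]+\omega\,\mathbf 1[\theta_h(p)=\lambda]\Big)\,dh\tag{8}$$

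*is the distribution array of an optimal solution of problem (1), and*

$$V(t)=\int_0^t\theta^\uparrow(s)\,ds.\tag{9}$$

*Proof.* By Theorem 3.1, $H_t=(1-\omega)H^-_\lambda+\omega H^+_\lambda$. It is a distribution array by Theorem 2.1. It minimizes $\Lambda_\lambda$ and satisfies $\sum w(H_t-W)=t$, so it is optimal in (2).

By Theorem 1.1, $D$ and $\theta_h$ have the same weighted sum over each set $\{\theta_h=\lambda'\}$. The objective value of $H_t$ is therefore $\int_{\{\theta<\lambda\}}\theta\,d\mu+\omega\lambda\,\mu(\theta=\lambda)$, which is (9). □

Formula (8) is a greedy rule. Start from $W$, and fill the space between $W$ and $M$ in increasing order of $\theta$ until the prescribed covariance is reached. The same order serves all covariances, and every intermediate array is a distribution array.

## 4 The Number of Linear Pieces of the Sharp Bound

The optimum value of a parametric network flow problem can have exponentially many linear pieces (Carstensen 1983). Under (C) the worst case for $V$ is cubic.

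**Theorem 4.1.** *Under (C), the function $V$ has fewer than $mn\min(m,n)$ linear pieces.*

*Proof.* By (9), the number of pieces is the number of distinct values of $\theta$. On $Q$, the array $W$ takes at most $(m-1)(n-1)$ values and $M$ takes at most $m+n-2$. So there are fewer than $mn$ distinct nonempty sets $\Omega_h$.

Each $\Omega_h$ has fewer than $\min(m,n)$ maximal cells, since no two of them share a row or a column. It is thus enough to prove that every value $\lambda$ of $\theta_h$ is taken at a maximal cell of $\Omega_h$.

Let $p=(i,j)$ be maximal in $\{\theta_h=\lambda\}$, and put $H=H^-_\lambda$. Theorem 3.1 gives $H(p)<h$. Let $q$ be $(i+1,j)$ or $(i,j+1)$, and note that $M(q)\ge h$. If $q\in\Omega_h$, then $\theta_h(q)<\lambda$, and so $H(q)\ge h$. If $q\notin\Omega_h$, then $H(q)\ge W(q)\ge h$.

So (5) holds, and Lemma 2.1 gives $W(q)=H(q)\ge h$ for both choices of $q$. Hence $W\ge h$ at every cell greater than $p$, and $p$ is maximal in $\Omega_h$. □

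**Theorem 4.2.** *For $4\le m\le n$ there are positive marginals and an array satisfying (C), with $y_i=i$ and $z_j=j$, for which $V$ has at least $\frac n2\lfloor m/4\rfloor^2$ linear pieces.*

*Proof.* Let $\ell=\lfloor m/4\rfloor$, $N=2mn$ and
$$(\eta_i,e_i)=\begin{cases}(0,\ \ell-i)&\text{if } i\le\ell,\\ (1-i/m,\ \ell)&\text{if } i>\ell.\end{cases}$$
For $(i,j)\in Q$ define
$$F_i=\frac23+\frac{i+\eta_i}{12n},\qquad G_j=\frac23+\frac j{12n},\qquad D(i,j)=N^{m(i+j)+e_i}.$$
The array $c$ is obtained from $D$ by double summation. The marginals are positive, (C) holds, and $w=1$. On $Q$ we have
$$W(i,j)=\frac13+\frac{i+j+\eta_i}{12n}<\frac12<M(i,j).$$

Take integers $1\le s\le\ell<k\le2\ell<r\le n$, and let $h$ be slightly greater than $W(k,r-k)$. Then $\Omega_h$ consists of the cells of $Q$ with $i+j<r$, together with those that have $i+j=r$ and either $i\le\ell$ or $i\ge k$. Put
$$S=\{(s,j):\ r-k<j\le r-s\},\qquad \lambda=\operatorname{Av}(S),\qquad d=D(s,r-s).$$
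Then $d/m<\lambda\le d$. We show that $\lambda$ is a value of $\theta_h$.

Call a cell of $\Omega_h$ *large* if $i+j=r$ and either $i<s$ or $i\ge k$. Large cells have $D\ge Nd$. All other cells of $\Omega_h$, except $(s,r-s)$, have $D\le d/N<\lambda$.

Minimizing $\varphi_\lambda$ over upper sets is equivalent to maximizing it over their complements. If a lower set misses a large cell, then adding that cell and all cells below it increases $\varphi_\lambda$ by at least $Nd-mn\lambda>0$. So every maximizer contains the lower set $L_0$ generated by the large cells.

Outside $L_0$, the only cell with $D\ge\lambda$ is $(s,r-s)$. The cells less than or equal to it that lie outside $L_0$ form exactly $S$. Since $\varphi_\lambda(S)=0$, the maximizers are $L_0$ and $L_0\cup S$. By Theorem 1.1, $\{\theta_h=\lambda\}=S$.

Different pairs $(r,s)$ give different powers $d$ of $N$, and hence disjoint intervals $(d/m,d]$. For fixed $(r,s)$, increasing $k$ by one adds to $S$ a cell whose $D$ value is smaller than all those already in $S$, so $\lambda$ strictly decreases. We have found $(n-2\ell)\ell^2\ge n\ell^2/2$ distinct values of $\theta$. □

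## 5 The Case of General Marginals

Let $F$ and $G$ now be arbitrary distribution functions with bounded supports. After rescaling, both supports lie in $[0,1]$. Throughout this section we assume that

$$g(y,z)=u(y)+v(z)+\int_0^y\!\!\int_0^zD,\tag{10}$$

where $u,v$ are bounded Borel functions and $D$ is bounded and nondecreasing in each variable. For example, $g$ may be any $C^3$ function with $g_{yyz}\ge0$ and $g_{yzz}\ge0$.

Define $W$, $M$, $\Omega_h$, $\varphi_\lambda$, $\Lambda_\lambda$, $t$, $T$ and $V$ as before, with $Q=(0,1)^2$ and with Lebesgue integrals in place of the weighted sums. The Hoeffding identities hold by Fubini's theorem. Let $\mathcal H$ be the set of functions between $W$ and $M$ that are nondecreasing in each variable. We identify functions that agree almost everywhere.

An *$h$-admissible set* is now an open upper set lying between the interiors of $\{W\ge h\}$ and $\{M\ge h\}$. Upper sets have null boundaries, and for open upper sets inclusion up to a null set implies inclusion. By Helly's selection theorem, the $h$-admissible sets are compact for convergence in measure. The minimizers of $\varphi_\lambda$ among them are closed under union and intersection. So those of least and greatest area are the smallest and the largest minimizers. Denote them by $U^-_{h,\lambda}$ and $U^+_{h,\lambda}$, and put

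$$H^\pm_\lambda(y,z)=\int_0^1\mathbf 1\big[(y,z)\in U^\pm_{h,\lambda}\big]\,dh.\tag{11}$$

**Theorem 5.1.** *Under (10), the functions (11) agree almost everywhere with distribution functions having marginals $F$ and $G$. For every $t\in[0,T]$ there is a $\lambda$ such that a convex combination $H_t$ of $H^-_\lambda$ and $H^+_\lambda$ is optimal. The family $H_t$ is nondecreasing in $t$, and*

$$V(t)=\max_\lambda\Big\{\lambda t+\int_0^1\min_{U\ h\text{-admissible}}\ \iint_{U\cap\Omega_h}(D-\lambda)\,dy\,dz\ dh\Big\}.\tag{12}$$

*Proof.* As in the proof of Theorem 3.1, the sets $U^\pm_{h,\lambda}$ decrease with $h$. Identity (7) then shows that $H^-_\lambda$ and $H^+_\lambda$ are the smallest and largest minimizers of $\Lambda_\lambda$ on $\mathcal H$. The minimum value is the integral in (12).

First we show that some distribution function attains this minimum. Take $H\in\mathcal H$, and round both random variables up to the points $1/n,\dots,n/n$. The array $g(i/n,j/n)$ satisfies (C), because its $(1,1)$-order differences are the averages of $D$ over the grid squares. The values $H(i/n,j/n)$, $1\le i,j<n$, define a monotone array for the rounded marginals.

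Extend this array to a step function $H_n$, equal to $0$ where $\min(y,z)<1/n$. Theorem 2.1 gives a distribution function $K_n$ with the rounded marginals such that
$$\iint(D-\lambda)K_n\le\iint(D-\lambda)H_n .$$
Now $H_n\to H$ at the continuity points of $H$, hence almost everywhere. A subsequence of $K_n$ converges weakly, and so almost everywhere, to a distribution function $K$ with marginals $F,G$. Bounded convergence gives $\Lambda_\lambda(K)\le\Lambda_\lambda(H)$.

Secondly, let $H$ and $H'$ be minimizers for $\lambda<\lambda'$, and put $E=(H-H')_+$. Comparing them with $H\wedge H'$ and $H\vee H'$, respectively, gives
$$\iint(D-\lambda)E\le0\le\iint(D-\lambda')E.$$
Hence $E=0$, that is, $H\le H'$.

Thirdly, take $\lambda_k\uparrow\lambda$ with $\lambda_k<\lambda$, and distribution functions $K_k$ minimizing $\Lambda_{\lambda_k}$. Then $K_k\le H^-_\lambda$. A weak limit point of the $K_k$ is a distribution function that minimizes $\Lambda_\lambda$ and is at most $H^-_\lambda$. So it equals $H^-_\lambda$. Taking $\lambda_k\downarrow\lambda$ gives the assertion for $H^+_\lambda$.

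The same limits show that $\tau^\pm(\lambda)=\iint(H^\pm_\lambda-W)$ are the left and right limits of one nondecreasing function of $\lambda$. This function is $0$ for $\lambda<\inf D$ and $T$ for $\lambda>\sup D$. Thus every $t\in[0,T]$ lies in some $[\tau^-(\lambda),\tau^+(\lambda)]$.

The corresponding convex combination is feasible and minimizes $\Lambda_\lambda$. So it is optimal, and $V(t)=\lambda t+\min\Lambda_\lambda$. Since $V(t)\ge\lambda' t+\min\Lambda_{\lambda'}$ for every $\lambda'$, we obtain (12). Monotonicity in $t$ follows from the second step. □

The Fréchet bounds are monotone and Lipschitz continuous functions of the marginals. The solutions (11) inherit both properties.

**Theorem 5.2.** *Let $(F,G,D,\lambda)$ and $(\tilde F,\tilde G,\tilde D,\tilde\lambda)$ be two sets of data as above, with solutions $H^\pm$ and $\tilde H^\pm$ given by (11).*

(i) *If $F\le\tilde F$, $G\le\tilde G$ and $D-\lambda\ge\tilde D-\tilde\lambda$, then $H^\pm\le\tilde H^\pm$.*

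(ii) *If $D-\lambda=\tilde D-\tilde\lambda$, then $\|H^\pm-\tilde H^\pm\|_\infty\le\|F-\tilde F\|_\infty+\|G-\tilde G\|_\infty$.*

*Proof.* Suppose that $D-\lambda\ge\tilde D-\tilde\lambda$, $W\le\tilde W+\delta$ and $M\le\tilde M+\delta$. Let $H,\tilde H$ be the two solutions with the same superscript, and put $E=(H-\tilde H-\delta)_+$. Then
$$H-E=H\wedge(\tilde H+\delta)\in\mathcal H,\qquad \tilde H+E=\tilde H\vee(H-\delta)\in\tilde{\mathcal H}.$$
Optimality gives
$$\iint(D-\lambda)E\le0\le\iint(\tilde D-\tilde\lambda)E\le\iint(D-\lambda)E .$$
So $H-E$ and $\tilde H+E$ are minimizers too. Either $H$ is a smallest minimizer or $\tilde H$ is a largest one, and hence $E=0$.

For (i) take $\delta=0$. For (ii) take $\delta$ equal to the right hand side, and then interchange the two sets of data. □

For fixed marginals, assertion (i) is the monotone case of the comparison theorem of Anderson and Smith (2024).

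## 6 Applications and Illustrative Examples

### 6.1 Bounding a Probability

**Example 6.1.** We solve the minimization problem in Example 6.4 of Hou and Prékopa (2005) without pivoting. After changing the sign of $z$, the data are
$$y=(1,3,4,5),\qquad z=(-18,-11,-6,-3,-2,-1),\qquad \kappa=-13.2,$$
$$a=(.19,.24,.42,.15),\qquad b=(.11,.12,.14,.21,.26,.16),$$
$$100D=\begin{pmatrix}2/7&1/2&2/3&3/2&3\\4/7&4/5&4/3&3&3\\6/7&6/5&4/3&3&4\end{pmatrix}.$$

Condition (C) holds. At $H=M$ the objective value is $0.4379$ and the product moment is $-11.91$, so $T-t=1.29$. By (9) we remove from $M$ the part of measure $1.29$ on which $\theta$ is largest.

| $100\,\theta$ | cells | levels $h$ | measure |
|---|---|---|---|
| $4$ | $(3,5)$ | $(.69,.84]$ | $.15$ |
| $3$ | $(3,4)$ | $(.43,.58]$ | $.15$ |
| $3$ | $(2,4),(2,5)$ | $(.37,.43]$ | $.12$ |
| $2$ | $(2,3),(2,4),(2,5)$ | $(.27,.37]$ | $.50$ |
| $7/4$ | $(2,3),(2,4)$ | $(.23,.27]$ | $.16$ |
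| $4/3$ | $(3,3)$ | $(.23,.37]$ | $.42$ |

Table 6.1

The first five rows and half of the last are needed. The sharp bound is $0.4379-0.0297=0.4082$. The resulting distribution has support
$$\{11,12,22,25,26,33,34,35,43,44\},$$
which is the basis that Hou and Prékopa reached by the dual method. (They report the values $0.4381$ and $0.4084$. Their printed data give the values above.)

### 6.2 Bounding Third Moments When the Correlation Is Known

**Example 6.2.** Let $Y,Z$ be uniform on $[0,1]$, and let $g=(Ay^2z+Byz^2)/2$ with $A\ge B\ge0$ and $A>0$. Then $D=Ay+Bz$, and $\Omega_h$ is the triangle $y\ge h$, $z\ge h$, $y+z<1+h$.

The function $\xi=2y+z-1-2h$ increases in $y$ and has mean zero on each section $z=\text{const}$ of the triangle. Its integral over an upper set is therefore nonnegative, and it vanishes over unions of such sections. The same holds for $\xi'=y+2z-1-2h$ with the variables interchanged. With $\gamma=\max(0,\,1/2-B/A)$ we have

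$$D=\begin{cases}\frac{2A-B}3\,\xi+\frac{2B-A}3\,\xi'+\frac{A+B}3(1+2h)&\text{if }A\le2B,\\[2pt] \frac A2\,\xi+A\left(\frac12+h-\gamma z\right)&\text{if }A\ge2B.\end{cases}$$

In both cases, for almost every $h$, the minimizing upper set is the one on which the last term is below $\lambda$. It has the form $\{h<s+\gamma z\}$, with $s$ depending only on $\lambda$. By Theorem 5.1, an optimal distribution function is
$$H(y,z)=\max\big\{W(y,z),\ \min\{y,\,z,\,s+\gamma z\}\big\},$$
where $s$ is chosen to give the prescribed correlation $\rho$.

For $A\le2B$ this means that $Z=Y$ when $Y\le s$, and $Z=1+s-Y$ otherwise. Then $\rho=1-2(1-s)^3$, and we obtain the sharp inequality
$$E(AY^2Z+BYZ^2)\ge(A+B)\Big(\frac14-\frac{q^3}3+\frac{q^4}6\Big),\qquad q=\Big(\frac{1-\rho}2\Big)^{1/3}.$$
The case $A=B$ is equivalent to a cost $f(y+z)$ of the kind treated by Uckelmann (1997) and Plakhov (2004).

## 7 Conclusions

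The $(1,2)$-order and $(2,1)$-order convexity of the objective array is necessary and sufficient for problem (1) to have the same optimum over monotone arrays as over distribution arrays, for all marginals and covariances. Under this condition an optimal distribution and the sharp bound are given by (3), (8) and (9). The largest possible number of linear pieces of the bound is of order $mn\min(m,n)$. For costs of the form (10), the solution carries over to arbitrary marginals with bounded supports.

All results concern two random variables. The three-dimensional problem of Hou and Prékopa, with three prescribed covariances, is not settled by this method.

## References

[1] A. Anderson and L. Smith, *The Comparative Statics of Sorting*, American Economic Review, 114 (2024), pp. 709–751, with online appendix.

[2] R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk, *Statistical Inference under Order Restrictions*, Wiley, New York, 1972.

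[3] J. Boerma, A. Tsyvinski, R. Wang and Z. Zhang, *Composite Sorting*, arXiv:2303.06701, 2023.

[4] S. Cambanis, G. Simons and W. Stout, *Inequalities for $Ek(X,Y)$ When the Marginals Are Fixed*, Z. Wahrsch. Verw. Gebiete, 36 (1976), pp. 285–294.

[5] P. J. Carstensen, *Complexity of Some Parametric Integer and Network Programming Problems*, Math. Programming, 26 (1983), pp. 64–75.

[6] F. Durante and C. Sempi, *Semicopulæ*, Kybernetika, 41 (2005), pp. 315–328.

[7] D. S. Hochbaum and M. Queyranne, *Minimizing a Convex Cost Closure Set*, SIAM J. Discrete Math., 16 (2003), pp. 192–207.

[8] A. J. Hoffman, *On Simple Linear Programming Problems*, in Convexity, Proc. Sympos. Pure Math., VII (1963), pp. 317–327.

[9] X. Hou and A. Prékopa, *Monge Property and Bounding Multivariate Probability Distribution Functions with Given Marginals and Covariances*, RUTCOR Research Report 27-2005, Rutgers University, 2005.

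[10] R. J. McCann, *Exact Solutions to the Transportation Problem on the Line*, Proc. R. Soc. Lond. A, 455 (1999), pp. 1341–1380.

[11] A. Yu. Plakhov, *Precise Solutions of the One-Dimensional Monge–Kantorovich Problem*, Sbornik: Mathematics, 195 (2004), pp. 1291–1307.

[12] L. Uckelmann, *Optimal Couplings between One-Dimensional Distributions*, in Distributions with Given Marginals and Moment Problems, Kluwer, Dordrecht, 1997, pp. 275–281.
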